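# Sharp Limits on Mitigating Score Function Singularity by Noise Design on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Euclidean diffusion models generate manifold data by learning a perturbed distribution and projecting its samples onto the manifold. Liu, Zhang and Li showed that non-isotropic noise weakens the singularity of the resulting score. We determine how far this idea can be taken. We allow any noise that does not depend on the target, and ask that projection recover a class of smooth densities with total variation bias at most $\varepsilon$. On a compact smooth manifold of reach $\tau$, with noise of vanishing size and nearest-point projection, the least possible sub-Gaussian norm of the score is $(2+o(1))\sqrt{\log(1/\varepsilon)}/\tau$. Optimizing the projection as well replaces $\tau$ by the supremum of the radii of neighborhoods that retract onto the manifold. Under mild conditions on $\psi$, zero bias is compatible with integrability of $e^{\psi(|\text{score}|)}$ exactly when $\int_1^\infty\psi(t)t^{-2}dt<\infty$. On closed triangle meshes with nearest-point projection, the optimal sub-Gaussian norm has order $\varepsilon^{-1}/\sqrt{\log(1/\varepsilon)}$, so isotropic noise is already optimal up to the logarithmic factor.

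## 1 Introduction

Diffusion models [2] learn the score of a noisy version of the data and use it to reverse the noising process. When the data lie on a submanifold $\mathcal M\subset\mathbb R^n$, this score diverges as the noise level $\sigma$ tends to zero [3–6]. Keeping $\sigma$ positive and projecting the output onto $\mathcal M$ avoids the divergence, at the price of a bias.

Liu, Zhang and Li [1] improve this trade-off when $\mathcal M$ is known. Their method Niso-DM adds further Gaussian noise of scale $\sigma^\alpha$, $0<\alpha<1$, in the normal directions. This reduces the normal restoring coefficient of the score from $\sigma^{-2}$ to $\sigma^{-2\alpha}$. Keegan and Ruthotto [8] later proved that purely normal Gaussian noise has exponentially small bias. Both works analyze particular noises. They leave open whether a better noise, or a better projection, could remove the singularity altogether.

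**Our work.** We optimize over all noises. The noise may be non-Gaussian, uncentered, and arbitrarily dependent on the data point. We find that a singularity always remains in the tail of the score, for a topological reason. If the perturbed densities were regular everywhere, the posterior mean of the clean point would yield a retraction of a convex set onto $\mathcal M$. A quantitative form of this argument gives the exact leading constant.

The contributions are the following.

- For compact smooth manifolds, we prove a lower bound on the exponential Orlicz norms of the score for every noise of bounded size and every projection (Theorem 3.1). We construct noises of vanishing size that match it (Theorem 4.1).
- We deduce that a score network which learns such a perturbed law to accuracy $\varepsilon$ has Lipschitz constant $\Omega(\log(1/\varepsilon))$ (Corollary 5.1). We also characterize the score tails that permit zero bias (Theorem 5.2).
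- For closed triangle meshes with nearest-point projection, the setting of the mesh experiments in [1], we find the optimal order of every moment of the score from the second on. It is polynomial in $1/\varepsilon$ (Theorem 6.1).

## 2 Backgrounds and preliminaries

### 2.1 Diffusion models

A *noise* is a Markov kernel $K$ from $\mathcal M$ to $\mathbb R^n$. It may use the geometry of $\mathcal M$, but not the unknown target $p$. We write $Kp$ for the law of $Y\sim K(X,\cdot)$ when $X\sim p$.

Any forward process, observed at its smallest noise level, defines a noise. With independent standard Gaussian vectors $\xi_1,\xi_2$ and an orthonormal normal frame $N(x)$, the two noises of [1] are

$$\text{Iso: }\ Y=x+\sigma\xi_1,\qquad\qquad \text{Niso: }\ Y=x+\sigma\xi_1+\sigma^\alpha N(x)\xi_2 .$$

An ideal reverse SDE returns a sample of $Kp$, which is then mapped to $\mathcal M$. A *projection* is any Borel map $\Pi:\mathbb R^n\to\mathcal M$ that fixes the points of $\mathcal M$ and is continuous at each of them. For a class $\mathcal P$ of targets, define

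$$\operatorname{bias}(K)=\sup_{p\in\mathcal P}\operatorname{TV}(\Pi_\#Kp,\,p),\qquad \operatorname{size}(K)=\sup_{x\in\mathcal M}\int|y-x|\,K(x,dy).$$

A law with density $q\in W^{1,1}_{\rm loc}(\mathbb R^n)$ has the score $s_q=\nabla q/q$ on $\{q>0\}$. We measure its scale by the Orlicz norms

$$S_\gamma(q)=\inf\Big\{A>0:\ \int e^{(|s_q|/A)^\gamma}q\,dy\le2\Big\}.\tag{1}$$

Thus $S_2$ is the sub-Gaussian norm and $S_1$ the sub-exponential norm. For a law without such a density, all norms and moments of the score are taken to be infinite.

### 2.2 Riemannian manifolds and notation

Except in Section 6, $\mathcal M$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $1\le d<n$. Its normalized volume is $\mu$. The class $\mathcal P$ consists of the smooth probability densities $p$ with respect to $\mu$ for which $|p-1|$, $|\nabla p|$ and $|\nabla^2p|$ are at most $1/2$.

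Let $D(y)=\operatorname{dist}(y,\mathcal M)$ and $\mathcal M^t=\{D<t\}$. Let $\pi$ be the nearest-point projection, with ties broken measurably. The *reach* and the *retraction radius* are

$$\tau=\sup\{t:\text{each point of }\mathcal M^t\text{ has a unique nearest point in }\mathcal M\},$$

$$\rho=\sup\{t:\text{some continuous map }\mathcal M^t\to\mathcal M\text{ fixes }\mathcal M\text{ pointwise}\}.$$

We have $0<\tau\le\rho\le\operatorname{diam}\mathcal M$. For the last inequality, note that $H_d(\mathcal M;\mathbb Z_2)\neq0$, so $\mathcal M$ is not a retract of its convex hull. The two radii can be far apart: an ellipse with semi-axes $a>b$ has $\tau=b^2/a$ and $\rho=b$.

All asymptotics are as $\varepsilon\to0$ with $\mathcal M$ fixed, and $c,C$ denote positive constants independent of $\varepsilon$ and $p$. We put

$$\lambda=\log(1/\varepsilon),\qquad \Lambda_\gamma=\int_1^\lambda u^{-1/\gamma}\,du .$$

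In particular, $\Lambda_2\sim2\sqrt{\log(1/\varepsilon)}$ and $\Lambda_1=\log\log(1/\varepsilon)$.

## 3 The unavoidable scale of score functions

For Iso, and for Niso with fixed $\alpha$, bias $\varepsilon$ at small $\sigma$ forces $\sigma\le C\sqrt\varepsilon$. Their scores therefore have scale at least $c\varepsilon^{-1/2}$ and $c\varepsilon^{-\alpha/2}$, respectively (Appendix F).

The next theorem bounds what any other noise can gain. It also covers every law close to $Kp$, so the singularity cannot be removed by altering an event of probability $\varepsilon$. The proof is in Appendix A.

**Theorem 3.1.** *Fix $\gamma\in[1,\infty)$, $r\ge0$ and a projection $\Pi$. Let $K_\varepsilon$ be noises with bias at most $\varepsilon$ and size at most $r+o(1)$. For $p\in\mathcal P$, let $q_{\varepsilon,p}$ be any law with $\operatorname{TV}(q_{\varepsilon,p},K_\varepsilon p)\le\varepsilon$.*

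1. *If $\Pi=\pi$, then*
$$\sup_{p\in\mathcal P}S_\gamma(q_{\varepsilon,p})\ge(1-o(1))\frac{\Lambda_\gamma}{\tau+r}.$$
2. *For an arbitrary $\Pi$,*
$$\sup_{p\in\mathcal P}S_\gamma(q_{\varepsilon,p})\ge(1-o(1))\frac{\Lambda_\gamma}{\rho+r}.$$

*Both claims remain true if the number $2$ in (1) is replaced by any fixed $B>1$.*

The proof has two parts. First, if $S_\gamma(q)\le A$, then $U=-\log q$ satisfies an integrated form of $|\nabla U|\le AU^{1/\gamma}$. The density therefore needs a distance of about $\Lambda_\gamma/A$ to fall from order one to order $\varepsilon$.

Second, wherever the density is much larger than $\varepsilon$, small bias forces a continuous version of the posterior mean to stay close to $\mathcal M$. Such a region retracts onto $\mathcal M$, so it cannot contain $\mathcal M^t$ for any $t>\rho$.

## 4 Methods

The bound is attained by letting the density fall as fast as this differential inequality allows. We use the weight $e^{-U(D(y))}$ with $U'\approx AU^{1/\gamma}$, and draw $Y$ from this weight on the fiber $\Pi^{-1}(x)$. Once the density has fallen to order $\varepsilon$, we cut it off and let a fixed background distribution of mass $\varepsilon$ take over.

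**Theorem 4.1.** *Fix $\gamma\in[1,\infty)$. In each case below there are noises $K_\varepsilon$ of size $o(1)$ that satisfy $\operatorname{TV}(\Pi_\#K_\varepsilon p,p)\le\varepsilon$ for every probability measure $p$ on $\mathcal M$ and have the stated property.*

1. *For $\Pi=\pi$: $\ \sup_{p\in\mathcal P}S_\gamma(K_\varepsilon p)\le(1+o(1))\Lambda_\gamma/\tau$.*
2. *For each $0<T<\rho$ and a suitable projection $\Pi$ depending on $T$: $\ \sup_{p\in\mathcal P}S_\gamma(K_\varepsilon p)\le(1+o(1))\Lambda_\gamma/T$.*
3. *For $\Pi=\pi$: the score of $K_\varepsilon p$ is $C\log(1/\varepsilon)$-Lipschitz on $\mathbb R^n$ for all $p\in\mathcal P$.*

The proof is in Appendix B. Together with Theorem 3.1 for $r=0$, it identifies the optimal constant. This is $1/\tau$ for nearest-point projection, and its infimum over all projections is $1/\rho$.

The first two bounds hold along the whole variance exploding forward process started from $K_\varepsilon p$. Indeed, the score of $q*\mathcal N(0,\sigma^2I)$ is a conditional expectation of $s_q$, so Jensen's inequality shows that $S_\gamma$ cannot increase.

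For $\gamma=2$ and $\Pi=\pi$, the profile is $U(t)\approx\lambda t^2/\tau^2$. Thus the Gaussian normal noise of [1] has the optimal shape to leading order. Its scale should be $\tau/\sqrt{2\log(1/\varepsilon)}$, and the cutoff and background control the score where $\pi$ ceases to be smooth.

## 5 Generation

### 5.1 Reverse SDE

In the time variable $u=\sigma_{\max}^2-\sigma_t^2$, the reverse SDE of [1] with a score network $s_\theta$ reads

$$dZ_u=s_\theta(Z_u,u)\,du+dW_u,\qquad 0\le u\le V:=\sigma_{\max}^2-\sigma_{\min}^2 .\tag{2}$$

Since Theorem 3.1 applies to approximations of $Kp$, it constrains the network as well as the exact score.

**Corollary 5.1.** *In the setting of Theorem 3.1, put $R=\tau+r$ if $\Pi=\pi$, and $R=\rho+r$ otherwise.*

1. *If every $q_{\varepsilon,p}$ has a positive $C^1$ density with an $L_\varepsilon$-Lipschitz score, then $L_\varepsilon\ge(2-o(1))\log(1/\varepsilon)/R^2$.*
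2. *Suppose every $q_{\varepsilon,p}$ is the law of $Z_V$ in (2), with any initial law and with $V$ bounded away from zero. Suppose the drift, which may depend on $p$ and $\varepsilon$, is continuous, and is $C^1$ and $L_\varepsilon$-Lipschitz in space. Then $L_\varepsilon\ge(1-o(1))\log(1/\varepsilon)/R^2$.*

The proof is in Appendix C. By Theorem 4.1, the order in the first claim is optimal.

### 5.2 Generation without bias

At $\gamma=1$ the optimal norm still diverges, although only as $\log\log(1/\varepsilon)$. The next result locates the exact boundary. It needs no bound on the size of the noise.

**Theorem 5.2.** *Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\psi(0)=0$ and $\psi(t)/\log t\to\infty$. The following are equivalent.*

1. *There are a projection and a noise $K$ of zero bias such that $\int e^{\psi(|s_{Kp}|)}\,d(Kp)<\infty$ for every $p\in\mathcal P$.*
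2. *$\int_1^\infty\psi(t)\,t^{-2}\,dt<\infty$.*

For example, zero bias is possible when $\psi(t)$ grows like $t/\log^2t$, and impossible when it grows like $t/\log t$. In particular, all moments of the score can be finite at zero bias. The proof is in Appendix D.

## 6 Mesh data

Now let $\mathcal M\subset\mathbb R^3$ be a connected closed surface formed by a finite simplicial complex of triangles, and let $\Pi=\pi$. Here $\mathcal P$ consists of the densities $p$ with respect to normalized area that satisfy $|p-1|\le1/2$ and are $1/2$-Lipschitz on each face.

The edges have zero area, but they change the answer. The lower bound now holds for each single target, and for the mean square of the score.

**Theorem 6.1.** *There are $c,C,\varepsilon_0>0$, depending only on $\mathcal M$, such that the following hold for $0<\varepsilon<\varepsilon_0$.*

1. *If $p\in\mathcal P$ and $q$ is any law with $\operatorname{TV}(\pi_\#q,p)\le\varepsilon$, then $\|s_q\|_{L^k(q)}\ge c\,\varepsilon^{-1+1/k}$ for all $1\le k<\infty$.*
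2. *Some noise $K$ of size at most $C$ and bias at most $\varepsilon$ satisfies $\|s_{Kp}\|_{L^k(Kp)}\le C\varepsilon^{-1+1/k}$ for all $p\in\mathcal P$ and $2\le k<\infty$.*
3. *Isotropic Gaussian noise with $\sigma=c\varepsilon$ has bias at most $\varepsilon$ and $S_2\le C/\varepsilon$.*

The proof is in Appendix E. Recall that $S_\gamma(q)$ is comparable to $\sup_{k\ge2}k^{-1/\gamma}\|s_q\|_{L^k(q)}$, with constants depending on $\gamma$. The function $k^{-1/\gamma}\varepsilon^{1/k}$ is largest at $k=\gamma\lambda$. Hence the optimal $S_\gamma$ on a mesh has order

$$\varepsilon^{-1}\big(\log(1/\varepsilon)\big)^{-1/\gamma}.$$

In the sub-Gaussian norm, no noise improves on isotropic noise by more than a factor of order $\sqrt{\log(1/\varepsilon)}$.

## 7 Related work

**Singularity of score functions.** The divergence under isotropic Gaussian noise is analyzed in [3–5], and finer expansions appear in [1, 6, 9]. These results fix the forward process. We are not aware of an earlier lower bound on the score in terms of the bias that holds over all noises.

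**Additional noise along the normal direction.** Horvat and Pfister [7] introduced normal inflation for normalizing flows. They showed that recovery is exact when the noise from different points does not overlap, and we use this mechanism in our constructions. The closest quantitative result is the bias bound $C_1e^{-C_2t^2/\sigma^2}$, for $t<\tau$, proved in [8] for normal Gaussian noise of scale $\sigma$. It already suggests the order $\sqrt{\log(1/\varepsilon)}$. We add global control of the score, the converse, and the sharp constants.

**Topological obstructions.** A mismatch of topology forces large Lipschitz or bi-Lipschitz constants in flows and other push-forward models [11, 12]. Kvalheim and Sontag [13] use topology to bound the uniform error of autoencoders from below. Those arguments concern a given continuous map. Here both the noise and the projection may be discontinuous, and the continuous map has to be extracted from ratios of perturbed densities.

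**Analytic tools.** Exponential integrability of a logarithmic gradient is known to imply positivity of the density; see [15]. The integral condition in Theorem 5.2 is the one found by Scheutzow and von Weizsäcker [14] for quasi-invariance of measures. Our contribution there is its equivalence with unbiased generation. We also use Korovkin's test function argument [16], the Phillips–Gromov submersion theorem [17, 18], and Wang's integration by parts formula [19].

## 8 Limitations and future work

The results are asymptotic for a fixed manifold, and the error terms depend on its dimension and geometry. On smooth manifolds the obstruction concerns the tails and the Lipschitz constant of the score. By Theorem 5.2, it does not affect the mean square.

Corollary 5.1 bounds the full drift. It does not bound a learned residual after a known singular term has been subtracted, as in [10]. Nor does it cover samplers that project at every step, such as the one used for Tango-DM in [1].

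The projections in the second claim of Theorem 4.1 come from an existence theorem. Computing them, and designing better projections for meshes, are natural next problems.

## 9 Conclusion

On a compact smooth manifold, noise design reduces the sub-Gaussian norm of the score from a power of $1/\varepsilon$ to order $\sqrt{\log(1/\varepsilon)}$. No noise of bounded size followed by a projection does better. For noise of vanishing size, the constant is set by the reach, or by the retraction radius if the projection is optimized too. On meshes with nearest-point projection, the singularity remains polynomial.

## A Proof of Theorem 3.1

**Preparation.** Translate $\mathcal M$ so that $\int x\,d\mu=0$. Fix $a>0$ so small that the densities

$$p_0=1,\qquad p_i(x)=1+ax_i\quad(1\le i\le n)$$

belong to $\mathcal P$. Only these $n+1$ targets are needed. Throughout, $X\sim\mu$ and $Y\sim K(X,\cdot)$.

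**Lemma A.1.** *If $\operatorname{bias}(K)\le\varepsilon$, where $\varepsilon\ge0$, then $\mathbb E|X-\Pi(Y)|^2\le C\varepsilon$.*

*Proof.* Put $X'=\Pi(Y)$. For bounded $f$ and $0\le i\le n$,

$$\big|\mathbb E\big[p_i(X)(f(X')-f(X))\big]\big|\le2\varepsilon\|f\|_\infty .$$

Take $f(x)=x_i$ with the indices $i$ and $0$, and subtract. This gives $|\mathbb E[X_i(X_i'-X_i)]|\le C\varepsilon$. Taking $f(x)=|x|^2$ with index $0$ gives $\big|\mathbb E|X'|^2-\mathbb E|X|^2\big|\le C\varepsilon$. Now use $|X-X'|^2=|X'|^2-|X|^2-2X\cdot(X'-X)$. ∎

We also need Morrey's inequality with a constant that tends to one for large exponents.

**Lemma A.2.** *Let $G:\mathbb R\to\mathbb R$ be a $C^1$ bijection with positive bounded derivative. Let $q\in W^{1,1}_{\rm loc}$ be a probability density and $U=-\log q$. Suppose that $H=G'(U)|s_q|\mathbf 1_{\{q>0\}}$ lies in $L^k_{\rm loc}$ for some $k>n$. Then $q$ has a positive continuous version. Moreover, if a ball $\mathcal B$ contains $y$, $z$ and the ball $W$ of radius $\delta$ about $(y+z)/2$, then*

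$$|G(U(y))-G(U(z))|\le\frac{|y-z|+2\delta}{(1-n/k)\,|W|^{1/k}}\,\|H\|_{L^k(\mathcal B)}.\tag{3}$$

*Proof.* For smooth $F$, integration along segments and Hölder's inequality give

$$\frac1{|W|}\int_W|F(w)-F(y)|\,dw\le\Big(\frac{|y-z|}2+\delta\Big)\|\nabla F\|_{L^k(\mathcal B)}\int_0^1\big(t^n|W|\big)^{-1/k}dt .$$

Add the same bound for $z$. By mollification, the resulting inequality holds for the continuous version of any $F\in W^{1,1}_{\rm loc}$ with $\nabla F\in L^k_{\rm loc}$.

The function $F_N=G(\min\{U,N\})$ is a Lipschitz function of $q$, and $|\nabla F_N|\le H$ almost everywhere. So $F_N$ satisfies (3), uniformly in $N$. The increasing limit $G(U)$ is finite on a set of positive measure. It is therefore finite and continuous everywhere, and it satisfies (3). ∎

Let $R_0=\tau$ for the first claim and $R_0=\rho$ for the second. Suppose that the claim fails, and write $q_i=q_{\varepsilon,p_i}$. Then there are $T>R_0$, $\delta\in(0,1)$ and a sequence $\varepsilon\to0$ along which

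$$\int e^{(|s_{q_i}|/A)^\gamma}q_i\,dy\le B\quad(0\le i\le n),\qquad A:=\frac{\Lambda_\gamma}{T+r+4\delta}.$$

Note that $A\to\infty$ and $A\le C\lambda$. Fix a ball $\mathcal B\supset\mathcal M^{T+r+4}$. All estimates below are uniform over $z\in\mathcal M^T$.

*Step 1: regularity of the log-densities.* Put $k=\sqrt{\Lambda_\gamma}$ and $U_i=-\log q_i$, and let

$$G(u)=\int_0^u\max\{v,k\}^{-1/\gamma}\,dv,\qquad g=\frac{G'(U_i)\,|s_{q_i}|}{A}\,\mathbf 1_{\{q_i>0\}}.$$

Wherever $g>1$,

$$q_i\,e^{(|s_{q_i}|/A)^\gamma}=\exp\big(g^\gamma\max\{U_i,k\}-U_i\big)\ge e^{k(g^\gamma-1)}\ge g^k .$$

Hence $\int_{\{g>1\}}g^k\le B$. Lemma A.2 applies, with

$$\|H\|_{L^k(\mathcal B)}\le A(|\mathcal B|+B)^{1/k}=(1+o(1))A.$$

In particular, each $q_i$ is positive and continuous.

*Step 2: the densities are much larger than $\varepsilon$ on $\mathcal M^T$.* Let $z\in\mathcal M^T$ and $x=\pi(z)$. By Markov's inequality, $\mathbb P(|Y-X|\le r+\delta\mid X)\ge c$. Also $\mu(B(x,\delta))\ge c$. Thus $q_i$ gives mass at least $c$ to $B(x,r+2\delta)$, and this ball contains a point $y$ with $U_i(y)\le C$.

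Apply (3) with radius $1/k$, for which $|W|^{1/k}\to1$. For small $\varepsilon$,

$$G(U_i(z))\le C+A\big(T+r+2\delta+o(1)\big)\le(1-2\eta)\Lambda_\gamma,\qquad 2\eta:=\frac{\delta}{T+r+4\delta}.$$

On the other hand, $G(u)\ge\int_1^uv^{-1/\gamma}dv-k$ for $u\ge k$. This integral is concave in $u$, so $G((1-\eta)\lambda)\ge(1-\eta-o(1))\Lambda_\gamma$. It follows that

$$q_i(z)\ge\varepsilon^{1-\eta}.\tag{4}$$

*Step 3: the densities are nearly constant on small balls.* Put $h=\lambda^{-6}$. For $|y-z|\le h$ and $k\ge2n$, inequality (3) with radius $h$ gives

$$|G(U_i(y))-G(U_i(z))|\le CAh^{1/2}\le C\lambda^{-2}.$$

We have $G'\ge1/\lambda$ on $(-\infty,\lambda]$, and $U_i(z)\le\lambda-1$ by (4). Therefore $|U_i(y)-U_i(z)|\le C/\lambda$, that is,

$$q_i(y)=(1+o(1))\,q_i(z)\quad\text{for }y\in B(z,h).\tag{5}$$

*Step 4: a continuous substitute for the projection.* Define the continuous map $m:\mathbb R^n\to\mathbb R^n$ by

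$$m_i=\frac1a\Big(\frac{q_i}{q_0}-1\Big).$$

Fix $c_0,\zeta>0$. We claim that for all $z\in\mathcal M^T$, $x\in\mathcal M$ and Borel sets $E\subset B(z,h)$,

$$|E|\ge c_0h^n\ \text{ and }\ \Pi(E)\subset B(x,\zeta)\quad\Longrightarrow\quad|m(z)-x|\le\zeta+o(1).\tag{6}$$

By (4) and (5), $\int_Eq_i=(1+o(1))q_i(z)|E|\ge c\,\varepsilon^{1-\eta}\lambda^{-6n}$, which is much larger than $\varepsilon$. The total variation assumption then gives $(Kp_i)(E)=(1+o(1))q_i(z)|E|$. Since

$$\frac{(Kp_i)(E)}{(Kp_0)(E)}=1+a\,\mathbb E[X_i\mid Y\in E],$$

we obtain $m(z)=\mathbb E[X\mid Y\in E]+o(1)$. Finally, Lemma A.1 gives

$$\mathbb E\big[|X-\Pi(Y)|^2\,\big|\,Y\in E\big]\le\frac{C\varepsilon}{(Kp_0)(E)}=o(1).$$

This proves (6).

**Proof of the first claim.** Since $T>\tau$, some $z\in\mathcal M^T$ has two distinct nearest points $x',x''$. Put $\zeta=|x'-x''|/3$ and $t=h/(T+\zeta)$. Let $E\subset B(z,h)$ be the ball of points

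$$y=z+t(x'-z+v),\qquad|v|<\zeta/2 .$$

For such $y$ and any $x\in\mathcal M$,

$$|y-x|^2-|y-x'|^2=(1-t)\big(|z-x|^2-|z-x'|^2\big)+t|x-x'|^2-2t\,v\cdot(x-x').$$

The first term on the right is nonnegative. Taking $x=\pi(y)$ therefore gives $|\pi(y)-x'|\le2|v|<\zeta$. By (6), $|m(z)-x'|\le\zeta+o(1)$. The same holds for $x''$, so $3\zeta\le2\zeta+o(1)$, a contradiction.

**Proof of the second claim.** Cover $\mathcal M$ by $J$ balls of radius $\tau/4$ centered on $\mathcal M$. For each $z\in\mathcal M^T$, the preimage under $\Pi$ of one of these balls fills at least a fraction $1/J$ of $B(z,h)$. By (6), $m(\mathcal M^T)\subset\mathcal M^{\tau/2}$ for small $\varepsilon$.

By continuity of $\Pi$ at the points of the compact set $\mathcal M$, we also have $\Pi(B(z,h))\subset B(z,\tau/4)$ for all $z\in\mathcal M$ once $h$ is small. By (6), $|m(z)-z|<\tau/2$ on $\mathcal M$.

Fix one such $\varepsilon$. The set $O=\{y\in\mathcal M^\tau:|m(y)-\pi(y)|<\tau/2\}$ is an open neighborhood of $\mathcal M$. Choose a continuous $\chi:\mathbb R^n\to[0,1]$, supported in $O$ and equal to $1$ on $\mathcal M$. Then

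$$y\mapsto\pi\big((1-\chi(y))\,m(y)+\chi(y)\,\pi(y)\big)$$

is continuous on $\mathcal M^T$ and fixes $\mathcal M$. This contradicts $T>\rho$. ∎

## B Proof of Theorem 4.1

**Preparation.** In the tubular coordinates $y=x+v$, with $v$ normal at $x$ and $|v|<\tau$, we have $j(y)\,dy=\mu(dx)\,dv$ for a smooth positive function $j$. So normal noise with a radial density $f(|v|)$ supported in $\{|v|\le\tau/2\}$ has zero bias for $\pi$. It turns $p$ into the density

$$j(y)\,p(\pi(y))\,f(D(y)).\tag{7}$$

To go beyond the reach we need a retraction without critical points.

**Lemma B.1.** *If $\tau\le T<\rho$, there is a smooth submersion $\mathcal M^T\to\mathcal M$ that equals $\pi$ on $\mathcal M^{\tau/2}$.*

*Proof.* We use the relative Phillips–Gromov theorem ([17]; [18, §7.2]), in the following form.

> Let $\Omega$ be a manifold without boundary and $Q\subset\Omega$ a compact smooth domain. Assume that no component of $\Omega\setminus Q$ has compact closure in $\Omega$. Let $F:T\Omega\to T\mathcal M$ be a continuous, fiberwise surjective bundle map covering a continuous map $f$. Assume that near $Q$ the map $f$ is smooth and $F=df$. Then some smooth submersion $\Omega\to\mathcal M$ agrees with $f$ on $Q$.

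Take $\Omega=\mathcal M^T$ and $Q=\{D\le\tau/2\}$. A component of $\Omega\setminus Q$ with compact closure in $\Omega$ would be a bounded component of $\mathbb R^n\setminus Q$. If $n-d\ge2$, there is no such component, because $\mathbb R^n\setminus Q$ is connected. If $n-d=1$, then by the Jordan–Brouwer theorem $\Omega$ would contain the compact domain bounded by $\mathcal M$. This domain would retract onto its boundary, which is impossible.

Next, take a retraction $\Omega\to\mathcal M$. Precompose it with the continuous map that collapses normal vectors of length at most $2\tau/3$, rescales longer ones radially, and is the identity where $D\ge3\tau/4$. This gives a retraction $f$ equal to $\pi$ on $\mathcal M^{2\tau/3}$.

Let $\chi$ be a continuous cutoff with values in $[0,1]$, equal to $1$ on $[0,0.55\tau]$ and to $0$ on $[0.6\tau,\infty)$. For $|v|<2\tau/3$, put $F_{x+v}=d\pi_{x+\chi(|v|)v}$. Elsewhere, let $F_y$ be the orthogonal projection of $\mathbb R^n$ onto $T_{f(y)}\mathcal M$. The two definitions fit together because $d\pi_x$ is the orthogonal projection onto $T_x\mathcal M$. The map $F$ is fiberwise surjective, so the theorem applies. ∎

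**Proof of the first and second claims.** For the first claim, take $T=\tau$ and $\Pi=\pi$. For the second, we may assume $T>\tau$, and we take the map of Lemma B.1, extended by $\pi$ outside $\mathcal M^T$. In both cases $\Pi$ is a smooth submersion on $\mathcal M^T$.

*The profile.* Fix $\eta\in(0,1/4)$ and put

$$A=\frac{\Lambda_\gamma}{(1-\eta)^2T},\qquad k=\sqrt A,\qquad\lambda'=\lambda+(n-d)\log A .$$

Define a continuous function $U$ on $[0,\infty)$ by $U(0)=0$ and

$$U'=\begin{cases}\eta A&\text{while }U<k,\\(1-\eta)A\,U^{1/\gamma}&\text{while }k\le U<\lambda',\\0&\text{once }U=\lambda'.\end{cases}$$

It reaches $k$ at $t_1=k/(\eta A)=o(1)$. It reaches $\lambda'$ at

$$t_2\le t_1+\frac{\Lambda_\gamma+(n-d)\log A}{(1-\eta)A}=(1-\eta)T+o(1).$$

Fix a smooth cutoff $\vartheta$ with values in $[0,1]$, equal to $1$ on $[0,(1-\eta/2)T]$ and to $0$ on $[(1-\eta/4)T,\infty)$. Put $\phi=\vartheta(D)e^{-U(D)}$. Let $\bar\phi$ be the density of $\Pi_\#(\phi\,dy)$ with respect to $\mu$, obtained by integrating over the fibers of $\Pi$.

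*The fiber integrals.* Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\tau/4]$ and to $0$ on $[\tau/3,\infty)$. Put

$$Z=\int_{\mathbb R^{n-d}}\chi(|v|)e^{-U(|v|)}\,dv .$$

Since $U\le1$ on $[0,1/A]$, we have $Z\ge cA^{-(n-d)}$. We show that

$$\bar\phi\ge cZ,\qquad\operatorname{Lip}(\bar\phi)\le CZ.\tag{8}$$

Split $\phi=\phi_1+\phi_2$, where $\phi_1=\chi(D)e^{-U(D)}$ and $\phi_2\ge0$. The fiber integral of $\phi_1$ is $\int\chi(|v|)e^{-U(|v|)}j(x+v)^{-1}dv$. In a local orthonormal normal frame, it depends on $x$ only through the smooth positive factor $j^{-1}$. So it satisfies both bounds in (8).

On the support of $\phi_2$ we have $U\ge k$. Hence $\|\phi_2\|_\infty+\operatorname{Lip}(\phi_2)\le CAke^{-k}=o(Z)$. Fiber integration along a smooth submersion is bounded in this norm for functions supported in a fixed compact set. This follows from a finite partition of unity subordinate to charts in which $\Pi$ is a coordinate projection. Thus (8) holds.

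*The noise.* Let $K_0(x,\cdot)$ be the conditional law of $\phi\,dy$ on the fiber $\Pi^{-1}(x)$, as given by the coarea formula. Let $b\propto e^{-|y|}$ be a probability density, and set

$$K_\varepsilon(x,\cdot)=(1-\varepsilon)K_0(x,\cdot)+\varepsilon b .$$

Then $\Pi(Y)=X$ with probability at least $1-\varepsilon$, whatever the law of $X$. For fixed $\delta\in(0,\tau/2)$, the measure $K_0(x,\cdot)$ gives mass at most $Ce^{-k}/Z=o(1)$ to $\{D\ge\delta\}$. On the rest of the fiber, $|y-x|<\delta$. So $K_\varepsilon$ has size $o(1)$.

*The score.* For $p\in\mathcal P$, the density of $K_\varepsilon p$ is

$$q=(1-\varepsilon)f+\varepsilon b,\qquad f=\phi\cdot(p/\bar\phi)\circ\Pi .$$

On $\{D<t_2\}$, the bounds (8) give $|s_q|\le\max\{|\nabla\log f|,1\}\le U'(D)+C$ almost everywhere. On $\{D>t_2\}$, they give $|\nabla f|\le Ce^{-\lambda'}/Z\le C\varepsilon$. Since $b\ge c$ on the support of $f$, we get $|s_q|\le C$ there.

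Outside the shell $\{t_1<D<t_2\}$ we therefore have $|s_q|\le2\eta A\le A/2$. Inside the shell,

$$(|s_q|/A)^\gamma\le(1-\eta/2)U,\qquad q\le CA^{n-d}e^{-U},$$

where we used $\varepsilon=A^{n-d}e^{-\lambda'}$. Consequently,

$$\int e^{(|s_q|/A)^\gamma}q\,dy\le e^{1/2}+CA^{n-d}e^{-\eta k/2}<2$$

for small $\varepsilon$. Thus $S_\gamma(q)\le A$. Letting $\eta$ tend to zero sufficiently slowly with $\varepsilon$ proves both claims.

**Proof of the third claim.** Let $\chi$ be as in the fiber estimate. Let $g$ be smooth and nondecreasing, with $g(0)=0$, $g'(0)>0$, and $g=1$ on $[\tau^2/16,\infty)$. For large $\ell$,

$$Z_\ell=\int_{\mathbb R^{n-d}}\chi(|v|)e^{-\ell g(|v|^2)}dv\asymp\ell^{-(n-d)/2}.$$

By continuity, we can choose $\ell\sim\lambda$ with $e^{-\ell}/Z_\ell=\varepsilon$.

With probability $1-\varepsilon$, add normal noise of density $\chi(|v|)e^{-\ell g(|v|^2)}/Z_\ell$. Otherwise, draw from the fixed density $b\propto(1-\chi(D))e^{-|y|^2}$. This noise has size $o(1)$, and $\pi(Y)=X$ with probability at least $1-\varepsilon$. Since $g(D^2)=1$ on the support of $b$, formula (7) gives

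$$q=Z_\ell^{-1}e^{-\ell g(D^2)}\big[(1-\varepsilon)\,\chi(D)\,j\cdot(p\circ\pi)+b\big].$$

The bracket is smooth and positive, and it is a fixed Gaussian outside $\mathcal M^{\tau/2}$. Its logarithm has Hessian bounded uniformly in $p\in\mathcal P$ and $\varepsilon\le1/2$. The function $g(D^2)$ is smooth, and constant outside a compact set. Hence $\|\nabla^2\log q\|\le C\lambda$. ∎

## C Proof of Corollary 5.1

**Preparation.** Suppose that every $q=q_{\varepsilon,p}$ satisfies

$$\int e^{h\cdot s_q}q\,dy\le e^{\beta|h|^2/2}\qquad\text{for all }h\in\mathbb R^n.\tag{9}$$

Averaging over $h\sim\mathcal N\big(0,I/((1+\delta)\beta)\big)$ gives

$$\int\exp\Big(\frac{|s_q|^2}{2(1+\delta)\beta}\Big)q\,dy\le(1+1/\delta)^{n/2}.$$

Apply Theorem 3.1 with $\gamma=2$ and $B=(1+1/\delta)^{n/2}$, and then let $\delta\to0$. We obtain $\beta\ge(2-o(1))\lambda/R^2$. Below, $L=L_\varepsilon$.

**Proof of the first claim.** We have $q(y+h)\ge q(y)e^{h\cdot s_q(y)-L|h|^2/2}$. Integrating over $y$ gives (9) with $\beta=L$.

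**Proof of the second claim.** Let $g\in C^1[0,V]$ satisfy $g(0)=0$ and $g(V)=1$. Define the random vector $\Xi$ by

$$h\cdot\Xi=\int_0^V\big(g'(u)\,h-g(u)\,\nabla s_\theta(Z_u,u)\,h\big)\cdot dW_u .$$

By [19, Theorems 3.1 and 2.4], $\mathbb E\nabla f(Z_V)=\mathbb E[f(Z_V)\,\Xi]$ for all $f\in C^1_b$, and $Z_V$ has a density with score $-\mathbb E[\Xi\mid Z_V]$.

We may assume $L>0$. Choose $g(u)=\sinh(Lu)/\sinh(LV)$. The quadratic variation of $h\cdot\Xi$ is then at most

$$|h|^2\int_0^V(g'+Lg)^2\,du=\frac{2L|h|^2}{1-e^{-2LV}}\le\Big(2L+\frac1V\Big)|h|^2 .$$

The exponential martingale bound and Jensen's inequality give (9) with $\beta=2L+1/V$. ∎

## D Proof of Theorem 5.2

**Preparation.** Let $\Phi=\psi^{-1}$. By Fubini's theorem,

$$\int_{\psi(1)}^\infty\frac{du}{\Phi(u)}=\int_1^\infty\frac{\psi(t)-\psi(1)}{t^2}\,dt .$$

So the second statement is equivalent to $\int^\infty du/\Phi(u)<\infty$.

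**Proof of necessity.** Suppose that the first statement holds and the integral diverges. Then

$$G(u)=\int_0^u\frac{dv}{\Phi(2\max\{v,1\})}$$

satisfies the assumptions of Lemma A.2. With the densities $p_i$ of Appendix A, put $q_i=Kp_i$, $U_i=-\log q_i$ and $H=G'(U_i)|s_{q_i}|\mathbf 1_{\{q_i>0\}}$. Where $H>1$, we have $\psi(|s_{q_i}|)>2U_i$, and hence

$$q_i\,e^{\psi(|s_{q_i}|)}\ge e^{\psi(|s_{q_i}|)/2}\ge c|s_{q_i}|^{2n}\ge cH^{2n}.$$

Thus $H\in L^{2n}_{\rm loc}$, and each $q_i$ is positive and continuous.

The map with coordinates $m_i=(q_i/q_0-1)/a$ is then continuous, and $m(Y)=\mathbb E[X\mid Y]$. By Lemma A.1 with $\varepsilon=0$, we have $X=\Pi(Y)$ almost surely. Since $q_0>0$, it follows that $m=\Pi$ Lebesgue almost everywhere. By continuity, $m$ takes its values in $\mathcal M$. Since $\Pi$ is continuous at the points of $\mathcal M$ and fixes them, so does $m$. Thus $m$ retracts $\mathbb R^n$ onto $\mathcal M$, which contradicts $\rho<\infty$.

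**Proof of sufficiency.** Solve $U'=\Phi(U)/2$ with $U(0)=u_0$. The solution blows up at $t_*=2\int_{u_0}^\infty du/\Phi(u)$, and $t_*<\tau/2$ for large $u_0$. Extend $e^{-U}$ by zero beyond $t_*$. This function is absolutely continuous.

Normal noise with density $e^{-U(|v|)}/Z$, where $Z$ normalizes, has zero bias for $\pi$. By (7), the density $q$ of $Kp$ lies in $W^{1,1}$, and $|s_q|\le\Phi(U(D))/2+C$ with $C$ independent of $u_0$. For large $u_0$ this is at most $\Phi(U(D))$. Then $q\,e^{\psi(|s_q|)}\le C/Z$ on the bounded set $\{q>0\}$. ∎

## E Proof of Theorem 6.1

**Proof of the first claim.** We show that a translation of length $O(\varepsilon)$ moves a set of $q$-mass $2\varepsilon$ into the region that projects onto an edge.

Some edge joins two faces that are not coplanar. Put the origin at its midpoint. For suitable orthonormal coordinates and some $\eta>0$, the surface coincides in $B(0,4\eta)$ with

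$$\mathcal D=\{te_1+ze_3:t\ge0,\ z\in\mathbb R\}\cup\{tf+ze_3:t\ge0,\ z\in\mathbb R\},$$

where $f=\cos\omega\,e_1-\sin\omega\,e_2$ and $\sin\omega>0$. Let $w=5\operatorname{area}(\mathcal M)\,\varepsilon/\eta$, and take $\varepsilon$ small enough that $w<\eta$. The strip

$$\Sigma=\{te_1+ze_3:\ 0<t<w,\ |z|<\eta\}$$

has $p$-mass at least $5\varepsilon$. So $E=\pi^{-1}(\Sigma)$ has $q$-mass at least $4\varepsilon$.

Each $y\in E$ has the form $y=x+ue_2$ with $x=te_1+ze_3\in\Sigma$. Since $x$ is a nearest point,

$$2u\,\xi_2\le|\xi-x|^2\qquad\text{for all }\xi\in\mathcal M.\tag{10}$$

Taking $\xi=tf+ze_3$ gives $u\ge-w\tan(\omega/2)$. If $\max_{\mathcal M}\xi_2>0$, then (10) also gives $u\le u_*:=(\operatorname{diam}\mathcal M)^2/(2\max_{\mathcal M}\xi_2)$. Otherwise, set $u_*=0$. Fix

$$H>\max\{\tan(\omega/2),\ 1/\sin\omega,\ 2u_*/\eta\}.$$

Split $E$ into $E_1=\{u<2Hw\}$ and $E_2=\{u\ge2Hw\}$, and put

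$$h_1=-we_1+2Hw\,e_2,\qquad h_2=-we_1-Hw\,e_2 .$$

For $y\in E_l$, write $y'=y+h_l=x-we_1+u'e_2$. In both cases $u'\ge Hw$. Hence $y'\cdot e_1<0$ and $y'\cdot f<0$, so the unique point of $\mathcal D$ nearest to $y'$ is $ze_3$.

We check that no distant part of the surface is nearer. For $\xi\in\mathcal M$ with $\ell=|\xi-x|\ge\eta$,

$$|y'-\xi|^2-|y'-x|^2\ge\ell^2-2w\ell-2u'\xi_2 .$$

For small $\varepsilon$, the right side is positive in each of three cases.

- If $\xi_2\le0$, it is at least $\ell(\eta-2w)$.
- If $y\in E_1$, then $u'\le4Hw$, and it is at least $\ell(\eta-2w-8Hw)$.
- If $y\in E_2$ and $\xi_2>0$, then (10) gives $2u'\xi_2\le(1-Hw/u_*)\ell^2$, and it is at least $w\ell(H\eta/u_*-2)$.

So $\pi(y')$ lies in $B(x,\eta)\subset B(0,4\eta)$, and therefore $\pi(y')=ze_3$.

The edge has $p$-mass zero, so $q(E_l+h_l)\le\varepsilon$ for $l=1,2$. For one of the two indices, $q(E_l)\ge2\varepsilon$. If $\|s_q\|_{L^k(q)}$ is finite, then $q^{1/k}\in W^{1,k}$ and $\|\nabla q^{1/k}\|_{L^k}=\|s_q\|_{L^k(q)}/k$. For that index,

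$$(2^{1/k}-1)\,\varepsilon^{1/k}\le\big\|q^{1/k}-q^{1/k}(\cdot+h_l)\big\|_{L^k}\le\frac{|h_l|}{k}\,\|s_q\|_{L^k(q)} .$$

The claim follows from $k(2^{1/k}-1)\ge\log2$ and $|h_l|\le C\varepsilon$.

**Proof of the second claim.** Assign each edge point to one adjacent face. For $x$ in a face $F$ with unit normal $\nu_F$, put $\delta(x)=\operatorname{dist}(x,\partial F)$. Distinct faces are convex polygons that meet only in their boundaries. So there is $\kappa\in(0,1/2]$ such that $\operatorname{dist}(x,F')\ge4\kappa\delta(x)$ for all $x\in F$ and $F'\ne F$. Consequently, if $|y-x|<2\kappa\delta(x)$, then $\pi(y)$ is the orthogonal projection of $y$ onto the plane of $F$.

Let $\Theta$ have density $\varphi(t)=\frac{15}{16}(1-t^2)_+^2$. Independently, let $\zeta\in\mathbb R^3$ have density proportional to $e^{-|\zeta|}$. Define the noise by

$$Y=x+\kappa\,\delta(x)\,\Theta\,\nu_F+\sigma\zeta .$$

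Let $X\sim p\in\mathcal P$, and let $P_F$ be the tangential projection for the face of $X$. Then $\pi(Y)=X+\sigma P_F\zeta$ unless $\sigma|\zeta|\ge\kappa\delta(X)$. This exception has probability at most $C\sigma$, since $\mathbb P(\delta(X)\le t)\le Ct$. Each $p\mathbf 1_F$ has bounded variation in its plane, so the law of $X+\sigma P_F\zeta$ is within $C\sigma$ of $p$ in total variation. The bias is therefore at most $\varepsilon$ for $\sigma=c\varepsilon$.

The last term of the noise gives $|s_q|\le1/\sigma$ for $q=Kp$. To bound the mean square, recall that $I(f)=\int|\nabla f|^2/f$ is subadditive and does not increase under convolution with a probability measure. Put $\chi=\min\{1,(\delta/\sigma-1)_+\}$, and split $p=(1-\chi^2)p+\chi^2p$.

The first part has mass at most $C\sigma$, so it contributes at most $C\sigma\cdot\sigma^{-2}$ to $I(q)$. Before $\sigma\zeta$ is added, the second part on a face $F$ has, at the point $x+t\nu_F$, the density

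$$\frac{\chi(x)^2p(x)}{\operatorname{area}(\mathcal M)\,\kappa\delta(x)}\ \varphi\Big(\frac t{\kappa\delta(x)}\Big).$$

Since $|\nabla\delta|\le1$ and $\varphi'^2/\varphi$ is bounded, its contribution is at most

$$C\int_{F\cap\{\delta>\sigma\}}\big(|\nabla\chi|^2+\delta^{-2}\big)\,dx\le\frac C\sigma .$$

Hence $\int|s_q|^kq\le\sigma^{2-k}I(q)\le C\sigma^{1-k}$ for all $k\ge2$.

**Proof of the third claim.** The bias estimate above also holds with $\Theta=0$ and standard Gaussian $\zeta$. In that case $s_q(Y)=-\mathbb E[\zeta\mid Y]/\sigma$, and Jensen's inequality gives $S_2(q)\le C/\sigma$. ∎

## F Discussion

**Scales of Iso and Niso.** Let $\Pi=\pi$, fix $\alpha$, and let $\sigma\to0$. For both noises, $(\pi(Y)-X)/\sigma$ converges almost surely to the tangential part of $\xi_1$. Fatou's lemma and Lemma A.1 show that the bias is at least $c\sigma^2$.

Now let $F(y)=\chi(D(y))(y-\pi(y))$, with the cutoff $\chi$ from the fiber estimate in Appendix B. Integration by parts gives $\mathbb E[s_q\cdot F]=-\mathbb E\operatorname{div}F\to-(n-d)$. Also $\mathbb E|F|^2\le C\sigma^{2\alpha}$, where $\alpha=1$ for Iso. By the Cauchy–Schwarz inequality, $\|s_q\|_{L^2(q)}\ge c\sigma^{-\alpha}$. This proves the comparison made at the start of Section 3.

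**The size of the noise.** The dependence on $r$ in Theorem 3.1 cannot be improved in general. On a round sphere of radius $\tau=\rho$, first dilate the data to the sphere of radius $\tau+r$, and then apply Theorem 4.1 there. The resulting noise has size at most $r+o(1)$ and attains $\Lambda_\gamma/(\tau+r)$ asymptotically.

**The definition of a projection.** The condition at the points of $\mathcal M$ cannot be dropped. On the unit circle, use the map $\Gamma(y)=(\cos y_1,\sin y_1)$, which does not fix the circle. Let $K(x,\cdot)$ be the standard Gaussian on $\mathbb R^2$ conditioned on $\Gamma(y)=x$. Then $\Gamma_\#Kp=p$. The density of $Kp$ is the Gaussian density times a smooth positive periodic function of $y_1$, so its score is Lipschitz and sub-Gaussian.
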